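\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\Ep}{\mathcal{E}^{+}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{Sharing a Network among Learners:\\ A Logarithmic Max-Flow Min-Cut Theorem for Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that delivers training data has a freedom that ordinary multicast lacks: a learner cares how many samples of a given kind it receives, but not which ones. We determine what this freedom is worth. In every directed acyclic network with $k$ learners and any number of sources, a linear network code lets all learners simultaneously recover a $1/(48\ln 2k)$ fraction of what each could collect with the network to itself. The logarithm is necessary for all codes, linear or not. In comparison, forwarding, as used in the experimental design networks of Liu et al., guarantees a fraction $1/k$, and multicast routing guarantees $\Theta(1/\sqrt{k})$. If the sources oversubscribe the network by a factor of at most $\Delta$, the optimal guarantee is exactly $1/(1+\ln\Delta)$. It is approached by a distributed code that knows neither the topology nor the learners. Finally, even with a single source, which is the non-uniform demand problem of Cassuto and Bruck, no code guarantees more than a fraction $O(\log\log k/\log k)$.
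\end{abstract}

\section{Introduction}

We consider sensors that stream labeled data over a multi-hop network to $k$ learners, each training its own model. A learner that had the network to itself would collect samples at the rate of its max-flow. The basic question about such a system is how much of this rate survives when the network is shared.

Liu et al.~\cite{liu} introduced \emph{experimental design networks} to model this setting. They score each learner by a D-optimal design objective and allocate rates within a factor $1-1/e$ of the best allocation. Their relays only forward or drop, so a sample reaches at most one learner. Hence even the best allocation may leave each learner a $1/k$ share of its max-flow. A sequel~\cite{li} adds multicast of each source's data along given paths. Neither work determines what the network could deliver if its relays were unrestricted.

One feature of the model in~\cite{liu} makes this question tractable. Its flows are indexed by the features and type of the data, and not by their origin: samples of the same kind are interchangeable. Classical network coding~\cite{acly} does not exploit this. It delivers the \emph{same} messages to all receivers, which is impossible when learners are reached by different sources, and wasteful when their max-flows differ.

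We define the \emph{price of sharing} as the least factor $C$ such that every learner can receive a $1/C$ fraction of its own max-flow at the same time. We make the following contributions (see Table~\ref{tab}).
\begin{itemize}
\item We prove that the worst-case price is $\Theta(\log k)$. The upper bound is independent of the topology, the capacities and the number of sources. The lower bound holds for non-linear codes, and even for the average rate of learners whose max-flows are all equal.
\item We show that the price is $\Omega(\log k/\log\log k)$ even for one source that may encode all the data jointly. So no constant-factor max-flow min-cut theorem holds for non-uniform demands~\cite{cb,cfs}.
\item We determine the worst-case price exactly in terms of the oversubscription $\Delta$ of the network. It equals $1+\ln\Delta$, and a simple distributed algorithm approaches it.
\item We transfer these results to experimental design networks with many features and types.
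\end{itemize}
Our codes deliver original samples, chosen independently of their values. The guarantees therefore apply to any learning task, including non-linear ones.

Sections~\ref{sec:related} and~\ref{sec:pre} cover earlier work and background, and Section~\ref{sec:problem} gives the model. Section~\ref{sec:results} states and proves the theorems, using lemmas that are proved in the appendix. Extensions and open problems follow in Sections~\ref{sec:ext} and~\ref{sec:concl}.

\begin{table}[t]
\caption{Worst-Case Price of Sharing among $k$ Learners}
\label{tab}
\centering
\begin{tabular}{lll}
Setting & Price & Result\\
\hline
Forwarding & $k$ & Thm.~\ref{thm:route}\\
Copying & $\Theta(\sqrt{k})$ & Thm.~\ref{thm:route}\\
Coding & $\Theta(\log k)$ & Thm.~\ref{thm:main}\\
Coding, one source & $\Omega(\log k/\log\log k)$ & Thm.~\ref{thm:single}\\
Coding, oversubscription $\le\Delta$ & $1+\ln\Delta$ & Thm.~\ref{thm:exact}\\
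\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\noindent\textbf{Multicast and Non-Uniform Demands.}
A single source can multicast at the smallest max-flow of its receivers~\cite{acly}, and linear codes suffice~\cite{lyc,km,ho}. Cassuto and Bruck~\cite{cb} let each receiver demand a number of messages without naming them. They show that the min-cut condition is not sufficient in general and that solvability is NP-hard. Chekuri, Fragouli and Soljanin~\cite{cfs} study relaxations of this single-source problem, and Koo and Gill~\cite{kg} identify tractable cases.

With one source, time sharing among ordinary multicasts gives a price logarithmic in the ratio of the largest to the smallest max-flow. That ratio is not bounded in terms of $k$, and the argument fails with several sources. To our knowledge, no guarantee logarithmic in $k$ and no unbounded lower bound for unrestricted codes was known.

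\smallskip\noindent\textbf{Pliable Coding.}
In pliable index coding~\cite{bf}, one server broadcasts to clients with side information, each of which wants any new message. Song and Fragouli~\cite{sf} propose such ``content-type'' demands more broadly and analyze three families of examples. We borrow two ideas from these works: coding over subsets of many densities, and proving converses along a chain of nested request sets. Our bounds concern arbitrary multi-hop networks without side information. Our identity~\eqref{eq:area} is a flow analogue of the area theorem for erasure codes~\cite{akt}. Harmonic sums like the one behind Theorem~\ref{thm:exact} also govern priority encoding~\cite{pet}.

\smallskip\noindent\textbf{Tree Packing.}
Multicast routing is a packing of directed Steiner trees, and its gap to coding is an integrality gap~\cite{ac}. The lower bound for copying in Theorem~\ref{thm:route} uses the instance of Zosin and Khuller~\cite{zk}, and the upper bound uses two-level trees as in~\cite{charikar}. We include that theorem for comparison. If every link has a reverse link of equal capacity, the packing theorem of Bang-Jensen, Frank and Jackson~\cite{bfj} already gives every learner its max-flow. The difficulty thus lies in asymmetric networks, such as the acyclic ones of~\cite{liu}.

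\section{Technical Preliminary}\label{sec:pre}

\subsection{Flows and Cuts}
Let $\mathcal{G}(\mathcal{V},\mathcal{E})$ be a directed acyclic graph (DAG) with sources $\mathcal{S}\subset\mathcal{V}$ and learners $\mathcal{L}\subset\mathcal{V}$, where $|\mathcal{L}|=k$. Add a \emph{root} $\rho$ and a \emph{root edge} $(\rho,s)$ for every source $s$, and call the enlarged edge set $\Ep$. A \emph{cut} for learner $\ell$ is a set $A\subseteq\mathcal{V}$ containing $\ell$. For capacities $c\ge0$ on $\Ep$, the max-flow from $\rho$ to $\ell$ is
\begin{equation}\label{eq:cut}
m_\ell(c)=\min_{A\ni\ell}\Big[\sum_{s\in A\cap\mathcal{S}}c_{(\rho,s)}+\sum_{\substack{(u,v)\in\mathcal{E}\\ u\notin A,\ v\in A}}c_{(u,v)}\Big].
\end{equation}
Integer capacities can be represented by parallel unit edges. Then $m_\ell(c)$ is the largest number of edge-disjoint $\rho$--$\ell$ paths.

\subsection{Linear Network Codes}
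Suppose that all edges have unit capacity. In a linear code over a field $\mathbb{F}$, each root edge carries its own input symbol. Every other edge carries a linear combination of the packets entering its tail.

\begin{lem}[\cite{lyc,km,ho}]\label{lem:rank}
If $|\mathbb{F}|>k$, there is a linear code in which the packets received by each learner have rank equal to its max-flow. Uniformly random coefficients have this property with probability tending to $1$ as the field grows.
\end{lem}

\subsection{Rerouting Paths}
We also use a consequence of Pym's linkage theorem.

\begin{lem}[cf.~\cite{pym}]\label{lem:pym}
Let $\cP$ be a family of edge-disjoint paths starting at $\rho$, and let $\cQ$ be a family of $f$ edge-disjoint $\rho$--$t$ paths. Then the edges of $\cP\cup\cQ$ contain $f$ edge-disjoint $\rho$--$t$ paths that together share edges with at most $f$ paths of $\cP$.
\end{lem}
Appendix~\ref{app:pre} contains short proofs of both lemmas.

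\section{Problem Formulation}\label{sec:problem}

\subsection{Network Model}
As in~\cite{liu}, the network is a DAG with the learners at sinks. Link $e$ has capacity $\mu_e>0$, measured in samples per unit time. We first consider one class of data, and treat many classes in Section~\ref{sec:edn}.

\smallskip\noindent\textbf{Data Sources.}
Source $s$ generates samples at rate $\lambda_s>0$, and we set $\mu_{(\rho,s)}=\lambda_s$. All capacities and rates are rational. A sample is a string of $b$ bits, such as a feature vector with its label. In a block of length $T$, source $s$ holds $\lfloor\lambda_sT\rfloor$ samples.

\smallskip\noindent\textbf{Network Constraints.}
In a \emph{code}, each link $e$ carries at most $\mu_eTb$ bits per block. These are an arbitrary function of the samples and messages available at its tail. We distinguish two restricted schemes. Under \emph{copying}, links carry only unmodified samples. Under \emph{forwarding}, which is the model of~\cite{liu}, samples are also never duplicated.

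\smallskip\noindent\textbf{Learners.}
The code specifies a set $D_\ell$ of samples whose values learner $\ell$ must recover from its incoming messages. Its rate is $r_\ell=|D_\ell|/T$. The set $D_\ell$ may be arbitrary, but it does not depend on the sample values, so i.i.d.\ data arrive without selection bias. A vector is \emph{achievable} if it is dominated by a limit of rate vectors of codes, with any $T$ and $b$. Our existence results hold for every $b>\log_2k$, and our converses hold for all $T$ and $b$.

\subsection{Networked Sharing Problem}
Write $m_\ell=m_\ell(\mu)$, and assume $m_\ell>0$. What learner $\ell$ receives is determined by the samples and messages entering any of its cuts. Hence $r_\ell\le m_\ell$ for every code, and forwarding attains this bound when $\ell$ is served alone.

\begin{Def}
The \emph{price of sharing} of a network is the least $C$ such that $(m_\ell/C)_{\ell\in\mathcal{L}}$ is achievable.
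\end{Def}

\begin{Def}
The \emph{oversubscription} of a network is the least $\Delta\ge1$ such that each learner, served alone, can receive flow $\lambda_s/\Delta$ simultaneously from all sources $s$ that have a path to it.
\end{Def}

Since $r_\ell\le m_\ell$, a bound $C$ on the price determines the entire achievable region within a factor $C$.

\section{Main Results}\label{sec:results}

\subsection{The Price of Sharing}

\begin{thm}\label{thm:main}
(a) Every network with $k$ learners has price at most $48\ln(2k)$, and linear codes attain this bound.

(b) For every $J\ge1$ there is a network with $k=4^J(J+1)^2$ learners, all with the same max-flow $m$, in which every code satisfies
\[
\frac1k\sum_{\ell}r_\ell\le\frac{3m}{J+1}\le\frac{12\,m}{\log_2k}.
\]
\end{thm}

Adding learners cannot lower the price, so the worst case is $\Theta(\log k)$ for all $k\ge2$. Part (b) needs several sources, because one source can give equal max-flows to all learners in full~\cite{acly}. When the max-flows differ, one source is almost as hard as many.

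\begin{thm}\label{thm:single}
There are single-source networks with $k\to\infty$ learners and $O(k)$ nodes whose price is $\Omega(\log k/\log\log k)$.
\end{thm}

Without coding, the price is polynomial.

\begin{thm}\label{thm:route}
Under forwarding, the worst-case price is $k$. Under copying, it is at most $4\sqrt{k}$, and at least $\sqrt{k}/2$ for infinitely many $k$.
\end{thm}

Theorems~\ref{thm:main} and~\ref{thm:single} are proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}, and Theorem~\ref{thm:route} in Appendix~\ref{app:route}.

\subsection{Algorithm and Theoretical Guarantee}
If the sources inject few samples into a random linear code, a learner decodes them all but leaves capacity idle. If they inject many, it uses its capacity but may decode nothing. The right load differs between learners, and even between the sources of one learner. Algorithm~\ref{alg} therefore cycles through all loads on a geometric scale.

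\begin{algorithm}[t]
\caption{Load Sweeping}\label{alg}
\LinesNumbered
\KwIn{rational $\epsilon>0$ and a rational upper bound $\Delta$ on the oversubscription.}
$J=1+\lfloor\log_{1+\epsilon}\Delta\rfloor$, \ $C_\epsilon=1+\epsilon J$\\
$p_j=(1+\epsilon)^j/\Delta$ for $0\le j\le J$\\
$\tau_0=1+\epsilon$, and $\tau_j=\epsilon$ for $1\le j<J$\\
\For{$j=0,\dots,J-1$, with $T_j=T\tau_j/C_\epsilon$}{
each source $s$ injects $p_j\lambda_sT_j$ fresh samples\\
each link $e$ carries $\mu_eT_j$ random linear combinations of its tail's phase-$j$ packets\\
each learner keeps every sample that its phase-$j$ packets determine
}
\end{algorithm}

Here $T$ is chosen to make all packet counts integers. As usual in random network coding~\cite{ho}, a learner is told the coefficient vectors of its packets, an overhead that vanishes as $b$ grows. No node needs to know the topology or where the learners are.

\begin{thm}\label{thm:exact}
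With probability tending to $1$ as $b\to\infty$, Algorithm~\ref{alg} gives every learner rate at least $m_\ell/C_\epsilon$, where $C_\epsilon\to1+\ln\Delta$ as $\epsilon\to0$. This is optimal among all codes: for every real $\Delta\ge1$, the supremum of the price over networks with oversubscription at most $\Delta$ is exactly $1+\ln\Delta$.
\end{thm}
The proof is in Section~\ref{sec:pf4}.

\subsection{Experimental Design Networks}\label{sec:edn}
In~\cite{liu}, a data class is a pair $\kappa=(x,t)$ of a feature vector and a label type, and source $s$ generates it at rate $\lambda^s_\kappa$. Learner $\ell$ wants type $t^\ell$ and has prior covariance $\Sigma_\ell$. If it receives feature $x$ at rate $r^\ell_x$, its utility is
\[
U^\ell(r^\ell)=\mathbb{E}\log\det\Big(\Sigma_\ell^{-1}+\sigma_{t^\ell}^{-2}\sum_xn_xxx^\top\Big).
\]
Here $\sigma^2_{t^\ell}$ is the noise variance, and the $n_x$ are independent Poisson variables with means $r^\ell_xT_0$, for an acquisition time $T_0$. The objective is $U(r)=\sum_\ell(U^\ell(r^\ell)-U^\ell(0))$, which we evaluate at the long-run delivered rates.

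Let $\mathcal{D}^*$ be the set of $r\ge0$ for which there are capacity vectors $c^\kappa\ge0$ with
\begin{gather*}
\textstyle\sum_\kappa c^\kappa_e\le\mu_e\ \ (e\in\mathcal{E}),\qquad c^\kappa_{(\rho,s)}=\lambda^s_\kappa,\\
r^\ell_x\le m_\ell\big(c^{(x,t^\ell)}\big).
\end{gather*}
In this polytope the classes compete for capacity, but the learners of one class do not.

\begin{cor}
Every scheme that codes each class separately has its rates in $\mathcal{D}^*$. Conversely, for every $r\in\mathcal{D}^*$, such schemes achieve $r/(48\ln2k)$, with utility at least $U(r)/(48\ln2k)$. This factor is optimal up to a constant, whereas forwarding can lose a factor arbitrarily close to $k$.
\end{cor}
\begin{proof}
Apply the cut bound and Theorem~\ref{thm:main}(a) to each class. The function $U$ is continuous DR-submodular~\cite[Thm.~1]{liu}, that is, its second partial derivatives are non-positive. So it is concave along non-negative directions, and $U(\alpha r)\ge\alpha U(r)$ for $\alpha\in[0,1]$.

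For the last claim, take one scalar feature, one type, and a common prior variance tending to $0$. Then $U$ is asymptotically proportional to the sum of the rates. Now use the network of Theorem~\ref{thm:main}(b) for coding, and $k$ learners behind one shared link for forwarding.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

\noindent\textbf{Layers.}
A \emph{layer} is a rational vector $c\ge0$ on $\Ep$. Let $\delta_\ell(c)$ be the largest value of $\sum_{s\in A\cap\mathcal{S}}c_{(\rho,s)}$ over the cuts $A$ attaining the minimum in~\eqref{eq:cut}. Note that $\delta_\ell(\theta c)=\theta\delta_\ell(c)$ for $\theta\ge0$. Let $c[p]$ be $c$ with the root edges scaled by $p$.

\begin{lem}\label{lem:layer}
(a) If layers $c^1,\dots,c^n$ satisfy $\sum_ic^i\le\mu$, then a linear code gives each learner $\ell$ the rate $\sum_i\delta_\ell(c^i)$.

(b) The function $\varphi_\ell(p)=m_\ell(c[p])$ is non-decreasing, concave and piecewise linear on $[0,\infty)$. With $\varphi'_\ell$ denoting its left derivative,
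\begin{equation}\label{eq:area}
\delta_\ell(c[p])=p\,\varphi_\ell'(p)\quad\text{for all }p>0.
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:layer}. By~\eqref{eq:area}, the decoded rate integrated against $dp/p$ over $(0,1]$ is exactly the max-flow, for all learners at once. This will serve learners whose max-flows are within a polynomial in $k$ of each other. The next lemma shows that learners on very different scales can use nearly disjoint parts of the network.

From now until the end of part (a), scale $\mu$ to be integral and split all edges of $\Ep$ into unit edges. For edge lengths $y$ and $H\subseteq\Ep$, write $y(H)=\sum_{e\in H}y_e$. Let $K=2k^2$.

\begin{lem}\label{lem:sep}
Let $B_1,\dots,B_n$ be disjoint sets of learners such that $m_\ell\ge Km_t$ whenever $\ell\in B_i$, $t\in B_j$ and $i<j$. For any lengths $y\ge0$, one can choose $\lceil m_\ell/2\rceil$ edge-disjoint $\rho$--$\ell$ paths for each of these learners so that
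\[
\sum_{j=1}^n y(H_j)\le2\,y(\Ep),
\]
where $H_j$ is the union of the paths chosen for $B_j$.
\end{lem}
The proof is in Appendix~\ref{app:sep}.

\smallskip\noindent\textbf{Proof of (a).}
Let $F$ be the set of fractions in $(0,1]$ with denominator at most $|\Ep|$. Let $\mathcal{C}$ be the finite set of layers $\mathbf{1}_H[p]$ with $H\subseteq\Ep$ and $p\in F$. Consider the linear program that maximizes $\alpha$ over $\theta\ge0$ subject to
\[
\sum_{c\in\mathcal{C}}\theta_cc_e\le1\ \ \forall e,\qquad
\sum_{c\in\mathcal{C}}\theta_c\delta_\ell(c)\ge\alpha m_\ell\ \ \forall\ell.
\]
It has a rational optimal solution, which is achievable by Lemma~\ref{lem:layer}(a). By duality, its value is $Y=y(\Ep)$ for some $y,w\ge0$ with
\begin{equation}\label{eq:dual}
\sum_\ell w_\ell m_\ell=1,\qquad
\sum_\ell w_\ell\delta_\ell(c)\le\sum_ey_ec_e\ \ \forall c\in\mathcal{C}.
\end{equation}
It remains to show that $Y\ge1/(48\ln2k)$.

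Fix $H\subseteq\Ep$ and let $\varphi_\ell(p)=m_\ell(\mathbf{1}_H[p])$. By~\eqref{eq:cut}, this is a minimum of affine functions with integer coefficients and slopes in $[0,|\Ep|]$. So its breakpoints in $(0,1]$ lie in $F$. For $p\in(0,1]$, let $\hat p$ be the least element of $F$ with $\hat p\ge p$. Then $\varphi_\ell'(p)=\varphi_\ell'(\hat p)$, and~\eqref{eq:area} and~\eqref{eq:dual} give
\[
p\sum_\ell w_\ell\varphi'_\ell(p)\le\sum_\ell w_\ell\,\delta_\ell(\mathbf{1}_H[\hat p])\le y(H).
\]
Divide by $p$ and integrate from $p_*=1/(4kK)=(2k)^{-3}$ to $1$:
\begin{equation}\label{eq:scale}
\sum_\ell w_\ell\big(\varphi_\ell(1)-\varphi_\ell(p_*)\big)\le3\ln(2k)\,y(H).
\end{equation}
Every term on the left is non-negative.

Partition the learners into groups $\{\ell:K^i\le m_\ell<K^{i+1}\}$, $i\ge0$. Either the groups with even $i$ or those with odd $i$ carry at least half of $\sum_\ell w_\ell m_\ell$. List the non-empty groups of that parity as $B_1,\dots,B_n$, by decreasing $i$. They satisfy the hypothesis of Lemma~\ref{lem:sep}, which yields $H_1,\dots,H_n$.

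Suppose $B_j$ has index $i$, and take $H=H_j$. This graph is a union of at most $kK^{i+1}$ paths, so it has at most that many root edges. For $\ell\in B_j$ it follows that
\[
\varphi_\ell(p_*)\le p_*kK^{i+1}=K^i/4\le m_\ell/4,
\]
while $\varphi_\ell(1)\ge m_\ell/2$. Summing~\eqref{eq:scale} over $j$ gives
\begin{align*}
\frac18\le\sum_j\sum_{\ell\in B_j}\frac{w_\ell m_\ell}{4}
&\le3\ln(2k)\sum_jy(H_j)\\
&\le6\ln(2k)\,Y,
\end{align*}
which proves (a).

\smallskip\noindent\textbf{Hyperplane Networks.}
Fix integers $M\ge\gamma\ge1$ and $q\ge2$. Let $\cR$ be a multiset of subsets of $[M]=\{1,\dots,M\}$, each of size at least $\gamma$. We build a network on the grid $\mathbb{Z}_q^M$.
\begin{itemize}
\item Each axis-parallel line is a source of rate $1$.
\item Each point $z$ has a \emph{relay link} of capacity $\gamma$. The $M$ lines through $z$ feed its tail by unit links.
\item There is a learner $(R,a)$ for each member $R$ of $\cR$ and each $a\in\mathbb{Z}_q$. It has a link of capacity $\gamma$ from the head of the relay link of each point of
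\[
Z_{R,a}=\Big\{z:\sum_{i\in R}z_i=a\Big\}.
\]
\end{itemize}
A line with direction in $R$ meets $Z_{R,a}$ exactly once. A line with any other direction is contained in $Z_{R,a}$ or misses it, so few such lines reach the learner. Thus each relay must deliver samples from directions in $R$, for every $R$ at once. Given a code, let $\alpha_R$ be the average of $r_\ell/m_\ell$ over the $q$ learners of the member $R$.

\begin{lem}\label{lem:hyper}
In this network every max-flow equals $\gamma q^{M-1}$, and the oversubscription is at most $M/\gamma$. For every code there is a function $h:2^{[M]}\to[0,\gamma]$ and, for each member $R$ of $\cR$, there are numbers $n_{R,i}\ge0$ such that
\begin{align}
\sum_{i\in R}n_{R,i}&\ge\gamma\alpha_R-M/q,\label{eq:mass}\\
h(R)-h(R\setminus S)&\ge\sum_{i\in S}n_{R,i}\quad\text{for all }S\subseteq R.\label{eq:drop}
\end{align}
\end{lem}
The proof is in Appendix~\ref{app:hyper}.

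\smallskip\noindent\textbf{Proof of (b).}
Take $\gamma=1$, $M=2^J$ and $q=(J+1)M$. Let $\cR$ contain each dyadic interval $R\subseteq[M]$ with multiplicity $|R|$. Each of the $J+1$ interval lengths then has $Mq$ learners, so $k=q^2$.

If $R$ has halves $R'$ and $R''$, averaging~\eqref{eq:drop} over $S=R'$ and $S=R''$ gives
\[
h(R)-\tfrac12\big(h(R')+h(R'')\big)\ge\tfrac12(\alpha_R-M/q).
\]
If $R=\{i\}$, then $h(R)\ge n_{R,i}\ge\frac12(\alpha_R-M/q)$. Average these inequalities over the members of each length, and add over the lengths. The left sides telescope to $h([M])\le1$. So the average $\bar\alpha$ of $r_\ell/m_\ell$ over all learners satisfies
\[
1\ge\frac{J+1}{2}\Big(\bar\alpha-\frac1{J+1}\Big),
\]
that is, $\bar\alpha\le3/(J+1)$. Finally, $\log_2k\le4J$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:single}}\label{sec:pf2}
A single source can correlate the inputs of the relays, which destroys the independence behind Lemma~\ref{lem:hyper}. We show instead that, on average, about half of what small learners decode is redundant for the larger learners that observe them together.

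\smallskip\noindent\textbf{Construction.}
Fix $J\ge1$ and $q=16J^2$. We define gadgets $G_j$, each with an input node and a collection of link sets called \emph{views}. The gadget $G_0$ is one unit link leaving its input, and this link is its only view.

In $G_j$, the input has links to $q$ \emph{row nodes} and $q$ \emph{column nodes}. Each cell $(u,v)\in[q]^2$ holds a copy of $G_{j-1}$, whose input has links from row node $u$ and column node $v$. All these new links have capacity $q^{j-1}$. To form a view of $G_j$, choose a view $V$ of $G_{j-1}$ and a \emph{line}, meaning a row or a column. Then take the union of the copies of $V$ in the $q$ cells of that line.

So $G_j$ has $(2q)^j$ views of $q^j$ unit links each. By induction, each view can be saturated by a flow from the input: feed the cells of a row through the column nodes, and those of a column through the row nodes.

The network is $G_J$, with a source of rate $q^J$ at its input. For every $j\le J$ and every view of every nested copy of $G_j$, add a \emph{level-$j$ learner} with unit links from the heads of that view. The input of this copy is reached from the source by a path of capacity at least $q^j$, so the learner has max-flow $q^j$. The number of learners is $k=\sum_{j}q^{2(J-j)}(2q)^j$, which lies between $q^{2J}$ and $2q^{2J}$. The network has $O(k)$ nodes.

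\smallskip\noindent\textbf{One Level.}
Consider a code with $r_\ell\ge\alpha m_\ell$ for all $\ell$. Let the samples be independent and uniform, and measure entropy $\mathsf{H}$ in units of $b$ bits. Fix $j\ge1$, a copy of $G_j$ and a view $V$ of $G_{j-1}$, and put $N=q^{j-1}T$. Let $X_{uv}$ be the messages on the copy of $V$ in cell $(u,v)$. Let $D_{uv}$ be the set recovered by the corresponding learner, so that $|D_{uv}|\ge\alpha N$.

For a sample $\xi$, regard $E_\xi=\{(u,v):\xi\in D_{uv}\}$ as a bipartite graph on the rows and columns. Let $\nu_\xi\le q$ be the size of its largest matching. We claim that
\begin{equation}\label{eq:match}
\sum_\xi\nu_\xi\le4q^{3/2}N.
\end{equation}
Select each row node and each column node independently with probability $q^{-1/2}$. The links entering the selected nodes carry at most $2\sqrt{q}\,N$ units in expectation. They determine $\xi$ whenever both ends of some edge of $E_\xi$ are selected. This has probability at least $1-(1-1/q)^{\nu_\xi}\ge\nu_\xi/(2q)$. A set of links cannot determine more samples than the units it carries, so~\eqref{eq:match} follows.

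For a line $\Lambda$, let $X_\Lambda=(X_{uv})_{(u,v)\in\Lambda}$. Since $X_{uv}$ determines the samples in $D_{uv}$, its entropy given them is $\mathsf{H}(X_{uv})-|D_{uv}|$. Revealing first all samples recovered along $\Lambda$ therefore gives
\[
\mathsf{H}(X_\Lambda)\le\Big|\bigcup_{(u,v)\in\Lambda}D_{uv}\Big|+\sum_{(u,v)\in\Lambda}\big(\mathsf{H}(X_{uv})-|D_{uv}|\big).
\]
Sum this over the $2q$ lines. The first terms count each $\xi$ once per non-isolated vertex of $E_\xi$. There are at most $|E_\xi|+\nu_\xi$ such vertices, because each component has at most one more vertex than edges, and one edge from each component forms a matching. As $\sum_\xi|E_\xi|=\sum_{u,v}|D_{uv}|\ge\alpha q^2N$, we obtain
\begin{equation}\label{eq:level}
\sum_\Lambda\mathsf{H}(X_\Lambda)\le2\sum_{u,v}\mathsf{H}(X_{uv})-\alpha q^2N+4q^{3/2}N.
\end{equation}

\smallskip\noindent\textbf{All Levels.}
Let $h_j$ be the entropy of the messages on a learner's view, divided by $q^jT$ and averaged over the level-$j$ learners. Divide~\eqref{eq:level} by $2q^2N$, and average over the copies of $G_j$ and the views $V$. Each learner of level $j$ or $j-1$ occurs exactly once, so
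\[
h_j\le h_{j-1}-\alpha/2+2/\sqrt{q}.
\]
Since $h_0\le1$ and $h_J\ge0$, we get $\alpha\le2/J+4/\sqrt{q}=3/J$. The bound $k\le2(4J)^{4J}$ gives $J=\Omega(\log k/\log\log k)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf4}
Phase $j$ of Algorithm~\ref{alg} runs the code of Lemma~\ref{lem:layer}(a), with random coefficients, on the layer $(\tau_j/C_\epsilon)\mu[p_j]$. These layers sum to at most $\mu$, because $\sum_j\tau_j=C_\epsilon$ and $p_j\le1$ for $j<J$.

Fix a learner $\ell$ and let $\varphi(p)=m_\ell(\mu[p])$. By the definition of oversubscription, $\varphi$ is linear on $[0,p_0]$. So~\eqref{eq:area} gives $\delta_\ell(\mu[p_0])=\varphi(p_0)$. By~\eqref{eq:area} and concavity,
\[
\epsilon\,\delta_\ell(\mu[p_j])=(p_{j+1}-p_j)\varphi'(p_j)\ge\varphi(p_{j+1})-\varphi(p_j).
\]
Adding these relations gives, for $0\le i<J$,
\begin{equation}\label{eq:prefix}
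\sum_{j\le i}\tau_j\,\delta_\ell(\mu[p_j])\ge\varphi(p_{i+1}).
\end{equation}
For $i=J-1$ the right side is at least $\varphi(1)=m_\ell$, so $r_\ell\ge m_\ell/C_\epsilon$. Letting $\epsilon\to0$ bounds the price by $1+\ln\Delta$.

For the converse, take the hyperplane network with $M=\lfloor\Delta\gamma\rfloor$, where $\cR$ consists of all subsets of size at least $\gamma$. Its oversubscription is at most $\Delta$. Suppose $r_\ell\ge\alpha m_\ell$ for all $\ell$, and put $\eta=\gamma\alpha-M/q$.

Start from $R=[M]$. While $|R|>\gamma$, delete the element $i$ with the largest $n_{R,i}$. By~\eqref{eq:mass} and~\eqref{eq:drop}, this lowers $h$ by at least $\eta/|R|$. When $|R|=\gamma$, delete all of $R$, which lowers $h$ by at least $\eta$. Therefore
\[
1\ge\Big(\alpha-\frac{M}{\gamma q}\Big)\Big(1+\sum_{i=\gamma+1}^{M}\frac1i\Big).
\]
As $\gamma,q\to\infty$, this forces $\alpha\le1/(1+\ln\Delta)+o(1)$. \hfill$\square$

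\section{Extensions}\label{sec:ext}

\noindent\textbf{Sources with Different Features.}
Algorithm~\ref{alg} also serves learners that want a balanced mix of sources. Suppose that a learner values rates $r_s$ from the individual sources at $\sum_s\lambda_sg(r_s/\lambda_s)$. Here $g$ is continuous, concave and non-decreasing, with $g(0)=0$, and it may differ between learners. This includes the D-optimal utility when the priors are isotropic, the source rates are equal, and the sources have mutually orthonormal features. Then each learner obtains a $1/((1+\epsilon)C_\epsilon)$ fraction of the utility of its best stand-alone flow.

The argument follows the theory of lexicographically optimal flows~\cite{megiddo}. On $[0,1]$, $g$ is a non-negative mixture of the functions $\min(\cdot,p)$ with $0<p\le1$, so it suffices to treat these. Truncating a flow shows that it has $\sum_s\min(r_s,p\lambda_s)\le\varphi(p)$.

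Let $i\ge0$ be the least index with $p\le p_{i+1}$. Let $r'_s$ be $C_\epsilon$ times the rate from $s$ that Lemma~\ref{lem:layer} guarantees in phases $0,\dots,i$. Then $r'_s\le\lambda_s\sum_{j\le i}\tau_jp_j=p_{i+1}\lambda_s$, and~\eqref{eq:prefix} gives
\[
\sum_s\min(r'_s,p\lambda_s)\ge\frac{p}{p_{i+1}}\varphi(p_{i+1})\ge\frac{\varphi(p)}{1+\epsilon}.
\]
The last step uses monotonicity if $p\ge p_i$, and linearity of $\varphi$ on $[0,p_0]$ if $p<p_0$. Dividing the rates by $C_\epsilon$ loses at most a factor $C_\epsilon$.

\smallskip\noindent\textbf{Computing the Layers.}
The proof of Theorem~\ref{thm:main}(a) is constructive. Let $C=\lceil48\ln2k\rceil+1$. Given $y,w\ge0$ with $\sum_\ell w_\ell m_\ell=1$ and $y(\Ep)\le1/C$, it shows that one of the layers $\mathbf{1}_{H_j}[p]$, $p\in F$, violates~\eqref{eq:dual}. The graphs $H_j$ are found by max-flow computations and the exchanges in the proof of Lemma~\ref{lem:pym}. With this separation oracle, the ellipsoid method certifies that no such pair is dual feasible, using polynomially many layers, as in~\cite{jms}. The primal program on these layers has value at least $1/C$. The running time is polynomial in $k$ and the total integer capacity.

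\smallskip\noindent\textbf{Gaussian Features.}
Our converses concern the recovery of original samples, and some models do not need it. Suppose that packets are real vectors, and that all sources draw $x\sim N(0,\Sigma)$ with label $x^\top\beta+N(0,\sigma^2)$. Apply Lemma~\ref{lem:rank} over $\mathbb{R}$ to each coordinate, with common coefficients. After orthonormalizing its coefficient vectors, learner $\ell$ holds $QW$, where the rows of $W$ are the samples and $Q$ has $m_\ell T$ orthonormal rows. Given $\beta$, the rows of $W$ are i.i.d.\ centered Gaussian vectors. So the rows of $QW$ are i.i.d.\ with the same law, and every learner obtains its full max-flow of valid training pairs.

\section{Conclusion}\label{sec:concl}
When samples are interchangeable, $k$ learners can share any directed acyclic network at a cost logarithmic in $k$, and no code does better in the worst case. Three questions remain open. For a single source, our bounds differ by a factor $\log\log k$. With many data classes, we bound only schemes that code each class separately, since the general problem contains multiple unicast. Finally, our results concern long-run rates, and we do not know the best guarantee under a limit on decoding delay.

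\appendix

\subsection{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:pym}}\label{app:pre}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The rank is at most the size of any cut. For each learner, take a maximum family of edge-disjoint paths. Consider the minor of the transfer matrix indexed by their first and last edges. It is a polynomial in the coding coefficients, and it equals $\pm1$ when the code forwards along these paths.

As the graph is acyclic, the transfer matrix depends affinely on each coefficient, through a term of rank at most one. So the minor has degree at most one in each variable. The product of the $k$ minors is thus a non-zero polynomial of degree at most $k$ in each variable. It is non-zero at some point if $|\mathbb{F}|>k$. The Schwartz--Zippel lemma gives the claim for random coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pym}]
The \emph{prefix} of a $\rho$--$t$ path is its longest initial segment, possibly empty, that is also an initial segment of a path in $\cP$. Call the rest its \emph{remainder}. Among families of $f$ edge-disjoint $\rho$--$t$ paths within $\cP\cup\cQ$, choose $\cQ'$ with the fewest edges in remainders.

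Suppose that $P\in\cP$ shares an edge with $\cQ'$, but that $\cQ'$ does not use the first edge of $P$. Let $e$ be the earliest edge of $P$ used by $\cQ'$, say on the path $Q$. The prefix of $Q$ is empty or lies on a path of $\cP$ other than $P$. So $e$ lies in the remainder of $Q$. Replace $Q$ up to and including $e$ by $P$ up to and including $e$. The family stays edge-disjoint and the remainder shrinks, a contradiction.

Hence every path of $\cP$ that shares an edge with $\cQ'$ begins with one of the $f$ root edges of $\cQ'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}
\begin{proof}
(a) Choose $T$ so that every $Tc^i$ is integral. Give the layers disjoint sets of samples and disjoint packet slots on each link. Their rates then add, so it suffices to treat one layer $c$.

Replace each edge $e$ by $Tc_e$ unit edges, and put a distinct sample on each root edge. Apply Lemma~\ref{lem:rank} over $\mathbb{F}_{2^b}$. Let $A$ be any minimum cut for $\ell$. Exactly $Tm_\ell(c)$ packets enter $A$. The packets of $\ell$ are linear combinations of these and have rank $Tm_\ell(c)$, so they span the same space. The learner can therefore recover every packet entering $A$. These include the samples on the root edges entering $A$, and for the best $A$ there are $T\delta_\ell(c)$ of them.

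(b) By~\eqref{eq:cut}, $\varphi_\ell$ is a minimum of finitely many affine functions of $p$. The function of cut $A$ has slope $\sum_{s\in A\cap\mathcal{S}}c_{(\rho,s)}\ge0$. The left derivative of such a minimum is the largest slope among the functions attaining it. Multiplying this slope by $p$ gives $\delta_\ell(c[p])$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
\begin{proof}
Let $Y=y(\Ep)$. We treat $B_1,B_2,\dots$ in order. For each learner $\ell$ we choose a family $\cP_\ell$ in which every path has length at most $2Y/m_\ell$.

Let $t\in B_j$, and start from any family $\cQ$ of $m_t$ edge-disjoint $\rho$--$t$ paths. Go through the learners $\ell\in B_1\cup\dots\cup B_{j-1}$ one at a time. Apply Lemma~\ref{lem:pym} to $\cP_\ell$ and $\cQ$, and replace $\cQ$ by the result. Then \emph{mark} the at most $m_t$ paths of $\cP_\ell$ that share an edge with the new $\cQ$.

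After each step, every edge of $\cQ$ that belongs to a family already visited lies on a marked path. For an edge of the current family $\cP_\ell$, this holds by construction. Any other edge of the new $\cQ$ belonged to the old $\cQ$, so it holds by induction.

Thus, at the end, all edges of $\cQ$ in $H_1\cup\dots\cup H_{j-1}$ lie on marked paths. These have total length at most
\[
\sum_{\ell\in B_1\cup\dots\cup B_{j-1}}m_t\,\frac{2Y}{m_\ell}\le\frac{2kY}{K}=\frac Yk.
\]
Let $\cP_t$ consist of the $\lceil m_t/2\rceil$ shortest paths of $\cQ$. The paths of $\cQ$ have total length at most $Y$. So each chosen path has length at most $Y/(\lfloor m_t/2\rfloor+1)\le2Y/m_t$, as required.

Finally, split each $H_j$ into the edges that occur in no earlier $H_i$ and the rest. The first parts are disjoint, so they have total length at most $Y$. The second part of $H_j$ has length at most $|B_j|Y/k$, and these bounds also sum to at most $Y$.
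\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{app:hyper}
\begin{proof}
The set $Z_{R,a}$ has $q^{M-1}$ points. Each lies on $|R|\ge\gamma$ lines that meet no other point of $Z_{R,a}$. So all these relay links can be saturated together, and the max-flow is $\gamma q^{M-1}$. Next, let each line that meets $Z_{R,a}$ send flow $\gamma/M$ through one common point. No relay link receives more than $\gamma$, which bounds the oversubscription by $M/\gamma$.

Let the samples be independent and uniform, and measure entropy $\mathsf{H}$ and mutual information $\mathsf{I}$ in units of $b$ bits. Let $X_z$ be the message on the relay link of $z$. For $S\subseteq[M]$, let $W_S$ be the samples of all lines with direction in $S$, and write $\bar S=[M]\setminus S$. Define
\[
h(S)=\frac1{q^MT}\sum_z\mathsf{H}(X_z\mid W_{\bar S})\in[0,\gamma].
\]
For a member $R$ and $i\in[M]$, count the samples of direction $i$ recovered by learner $(R,a)$. Let $n_{R,i}$ be the sum of these counts over $a$, divided by $q^MT$. Then $\sum_{i\in[M]}n_{R,i}=\gamma\alpha_R$. If $i\notin R$, each of the $q^{M-1}$ lines of direction $i$ reaches only one of the learners $(R,a)$. Hence $n_{R,i}\le1/q$, which proves~\eqref{eq:mass}.

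Let $X_{R,a}=(X_z)_{z\in Z_{R,a}}$, and let $R'\subseteq R$. Once $W_{\bar{R'}}$ is fixed, $X_z$ depends only on the lines through $z$ with direction in $R'$. Distinct points of $Z_{R,a}$ share no such line, so their messages are conditionally independent. The sets $Z_{R,a}$, $a\in\mathbb{Z}_q$, partition the grid, and therefore
\[
q^MT\,h(R')=\sum_a\mathsf{H}(X_{R,a}\mid W_{\bar{R'}}).
\]
Applying this to $R'=R$ and $R'=R\setminus S$ gives
\[
q^MT\big(h(R)-h(R\setminus S)\big)=\sum_a\mathsf{I}(X_{R,a};W_S\mid W_{\bar R}).
\]
The samples of $W_S$ recovered by learner $(R,a)$ are determined by $X_{R,a}$ and are independent of $W_{\bar R}$. So each term on the right is at least their number, which proves~\eqref{eq:drop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:route}}\label{app:route}
\begin{proof}
\emph{Forwarding.} Time sharing gives price at most $k$. If all learners sit behind one common bottleneck link, the price is exactly $k$.

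\emph{Copying, lower bound.} Let $k=n(n+2)$, and identify the learners with $[k]$. Each $n$-subset $A\subset[k]$ is a source of rate $1$. Each $(n+1)$-subset $B$ has a unit relay link, which is fed by the sources $A\subset B$ and feeds the learners in $B$. Learner $t$ has max-flow $m=\binom{k-1}{n}$, obtained by sending source $B\setminus\{t\}$ through each $B\ni t$.

A sample of source $A$ on relay link $B$ reaches only one learner outside $A$ through that link. So the rate from sources not containing the learner averages at most $\binom{k}{n+1}/k=m/(n+1)$. The sources containing a given learner have total rate $\binom{k-1}{n-1}=m/(n+1)$. The price is therefore at least $(n+1)/2\ge\sqrt{k}/2$.

\emph{Copying, upper bound.} Pass to unit edges, and fractionally pack out-trees at $\rho$ that have one root edge. By duality, the best common fraction is $Y=y(\Ep)$ for some $y,w\ge0$ with $\sum_\ell w_\ell m_\ell=1$. Moreover, the learners on any such tree have total weight $w$ at most its length $y$.

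Fix $m_\ell$ edge-disjoint paths for each learner $\ell$, and give each of these paths $P$ the weight $w_P=w_\ell$. Then $\sum_Pw_P=1$, $\sum_Py(P)\le kY$, and $y(P)\ge w_P$. Call $P$ \emph{short} if $y(P)<\sqrt{k}\,w_P/2$. The paths that are not short have total weight at most $2\sqrt{k}\,Y$.

Call an edge $e$ of $P$ \emph{late} if the part of $P$ after $e$ has length at most $w_P/2$. The late edges of $P$ have total length at least $w_P/2$. Let $\cP_e$ be the set of short paths on which $e$ is late. These end at distinct learners. If $\cP_e$ is non-empty, let $P_0$ be its member of least weight. The path $P_0$, together with the parts of the other paths after $e$, contains a tree reaching all these learners. Hence
\[
\sum_{P\in\cP_e}w_P\le y(P_0)+\frac12\sum_{P\in\cP_e}w_P.
\]
So $|\cP_e|\,w_{P_0}/2\le y(P_0)$, and thus $|\cP_e|<\sqrt{k}$. The short paths therefore have total weight at most $2\sum_ey_e|\cP_e|\le2\sqrt{k}\,Y$. Altogether $1\le4\sqrt{k}\,Y$.
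\end{proof}

\end{document}
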